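# A short proof of convergence and stability of Feudal Q-learning

Claude

*Autonomous unpublished manuscript*

## HIGHLIGHTS

- Proves the Feudal Q-learning theorem of Manenti and Iannelli without ODEs.
- Shows that slowly changing, asymptotically greedy policies must settle.
- Needs neither timescale separation nor a scaling limit of the policies.
- Shows that two conventions implicit in the original analysis can be weakened but not dropped.

## ABSTRACT

Feudal Q-learning trains two levels of a hierarchy at once, and each level changes the environment of the other. Manenti and Iannelli derived its stability and convergence from two-timescale Stochastic Approximation. We give a proof of about one page, whose only probabilistic tool is the convergence of $L^2$-bounded martingales. The key observation is that a policy which becomes greedy while moving in small steps can change its greedy action only finitely often. Stability is proved as originally stated, with a deterministic bound. Convergence is proved under two conventions that the original analysis uses without listing them, and under weaker forms of both. Counterexamples show that the convergence statement is false if either convention is simply omitted.

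## 1. Introduction

A long decision problem is often easier to solve when one controller sets goals and another pursues them. Feudal Reinforcement Learning [2] applies this division of labour to learning agents. Its analysis faces a circularity: the value of a goal depends on how the low level pursues it, and the value of an action depends on the goals that will follow.

Manenti and Iannelli [1] model the two levels as coupled infinite-horizon Markov Decision Processes (MDPs). Their Theorem 1 states that the two Q-tables stay bounded and converge almost surely (a.s.) to a solution of the coupled Bellman equations. Their argument uses six lemmas and three imported theorems, within the ODE method for two-timescale Stochastic Approximation [3,4]. We know of no other proof. The more recent two-timescale theory of [5] still requires a globally attracting equilibrium of the slow ODE, which need not exist here (Section 4).

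Apart from [1], the closest works are those of Carvalho, Melo and Santos [6,7]. They show that Q-learning converges in an environment that itself converges, and hence that the high level converges if the low level does. In the model of [1], neither level can be treated first. We break the circle by showing that the *policies* converge before proving that either table does.

The remaining ingredients are classical, and we prove them in full. Boundedness is an induction of the kind used in [8]. Convergence in a convergent environment is the contraction argument of [9,10], with a vanishing perturbation as in [11, Lemma 1]. We shorten it by the standard device of absorbing the tail of the noise series into the iterate [12].

Our contributions are the following.

- We prove the stability statement of [1] from bounded rewards and square-summable step-sizes alone.
- We prove its convergence statement for the recursion analyzed in [1], in which all entries are updated and each policy is a fixed Lipschitz function of its table. The same proof covers asynchronous updates and slowly varying policy maps.
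- We show that the listed assumptions of [1], with no convention on these two points, do not imply convergence, and that the limit need not be unique.

*Notation.* We write $\|\cdot\|$ for the maximum norm, $z_+=\max\{z,0\}$, and $\mathbb 1(\cdot)$ for an indicator. The sign function $\operatorname{sgn}$ acts on vectors coordinatewise. Assumptions are numbered as in [1].

## 2. Problem formulation

The system has states $\mathcal S$, actions $\mathcal A$, transition kernel $P$ and reward $r(s,a)$. Every $T$ steps, a high-level policy $\pi^{\rm h}(\omega|s)$ draws a goal from $\Omega$. A low-level policy $\pi^{\rm l}(a|s^{\rm l})$ acts at every step. Its state $s^{\rm l}=(s,\omega,k)$ records the system state, the goal and the phase $k\in\{0,\dots,T-1\}$, and its reward is $r^{\rm l}(s^{\rm l},a)$. The discount factors are $\gamma^{\rm h},\gamma^{\rm l}\in(0,1)$.

**Assumption 1 (Bounded rewards).** $\|r\|\le\bar r$ and $\|r^{\rm l}\|\le\bar r^{\rm l}$.

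**Assumption 2 (Finite sets).** There are finitely many states, actions and goals.

### 2.1. High-level MDP

Given $(s,\omega)$, put $s_0=s$ and draw $a_k\sim\pi^{\rm l}(\cdot|s_k,\omega,k)$ and $s_{k+1}\sim P(\cdot|s_k,a_k)$ for $0\le k<T$. The *target* of this entry, and the Bellman operator of the MDP induced by $\pi^{\rm l}$, are

$$
Y^{\rm h}=\sum_{k=0}^{T-1}(\gamma^{\rm h})^k r(s_k,a_k)+(\gamma^{\rm h})^T\max_{\omega'}Q^{\rm h}(s_T,\omega'),\qquad
(\mathcal T^{\rm h}_{\pi^{\rm l}}Q^{\rm h})(s,\omega)=\mathbb E\,Y^{\rm h}. \tag{1}
$$

### 2.2. Low-level MDP

Given $s^{\rm l}=(s,\omega,k)$ and $a$, draw $s'\sim P(\cdot|s,a)$. The next state $s^{{\rm l},+}$ is $(s',\omega,k+1)$ if $k<T-1$. Otherwise it is $(s',\omega',0)$ with $\omega'\sim\pi^{\rm h}(\cdot|s)$, as in [1, Eq. (5)]. All our results also hold with $\omega'\sim\pi^{\rm h}(\cdot|s')$. The target and the Bellman operator are

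$$
Y^{\rm l}=r^{\rm l}(s^{\rm l},a)+\gamma^{\rm l}\max_{a'}Q^{\rm l}(s^{{\rm l},+},a'),\qquad
(\mathcal T^{\rm l}_{\pi^{\rm h}}Q^{\rm l})(s^{\rm l},a)=\mathbb E\,Y^{\rm l}. \tag{2}
$$

### 2.3. Problem statement

Following [1, Eq. (7)], we call $(Q^{{\rm h},*},Q^{{\rm l},*})$ a *solution* if

$$
Q^{{\rm h},*}=\mathcal T^{\rm h}_{\pi^{{\rm l},*}}Q^{{\rm h},*},\qquad
Q^{{\rm l},*}=\mathcal T^{\rm l}_{\pi^{{\rm h},*}}Q^{{\rm l},*} \tag{3}
$$

for policies $\pi^{{\rm h},*},\pi^{{\rm l},*}$, each of which is optimal in the MDP induced by the other.

We use three elementary facts about these operators.

1. Maxima and expectations are nonexpansive. Each operator is therefore a contraction, with modulus $\rho=(\gamma^{\rm h})^T$ or $\rho=\gamma^{\rm l}$, and has a unique fixed point.
2. For a fixed table, its value is a polynomial in the entries of the policy, and so is continuous in the policy.
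3. In a finite discounted MDP, a policy that is greedy for the fixed point is optimal [13, Section 6.2].

## 3. Convergence and stability guarantees

### 3.1. Feudal Q-learning updates

The two levels obey the same recursion, so we drop the superscripts h and l from statements that apply to each. Write $i=(x,a)$ for an entry of a table, where $x$ and $a$ are a state and an action of that level. Starting from fixed tables, the updates of [1, Eq. (8)] are

$$
Q^{n+1}(i)=(1-\eta_n(i))\,Q^n(i)+\eta_n(i)\,Y_n(i). \tag{4}
$$

Let $\mathcal T_n$ denote $\mathcal T^{\rm h}_{\pi^{{\rm l},n}}$ at the high level and $\mathcal T^{\rm l}_{\pi^{{\rm h},n}}$ at the low level. If entry $i$ is selected at iteration $n$, then $Y_n(i)$ is a sample of its target, computed with $Q^n$. In that case $\eta_n(i)$ is $\beta(n)$ at the high level and $\alpha(n)$ at the low level. Otherwise $\eta_n(i)=0$, and we set $Y_n(i)=(\mathcal T_nQ^n)(i)$.

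**Assumption 3 (On-policy samples and Lipschitz policies).** We have $\pi^n=\mathcal F^n(Q^n)$, where $\mathcal F^n$ is Lipschitz with some constant $L_n$. Samples are drawn with the current policies, so that

$$\mathbb E[Y_n\mid\mathcal G_n]=\mathcal T_nQ^n .$$

Here $(\mathcal G_n)$ is the filtration of the level's history: the current tables and $\eta_n$ are $\mathcal G_n$-measurable, and $Y_n$ is $\mathcal G_{n+1}$-measurable.

**Assumption 4 (Step-sizes).** The positive sequences $\alpha,\beta$ satisfy

a) $\sum_n\alpha(n)=\sum_n\beta(n)=\infty$;

b) $\sum_n(\alpha(n)^2+\beta(n)^2)<\infty$;

c) $\beta(n)/\alpha(n)\to0$.

**Assumption 5 (Greedy in the limit).** A.s., for each $x$, the row $Q^n(x,\cdot)$ has a unique maximizer $g_n(x)$, and $\pi^n(g_n(x)|x)\to1$.

**Assumption 6 (Infinite exploration).** A.s., each entry is selected infinitely often.

**Assumption 7 (Compact convergence).** For each $n$, the maps $Q\mapsto\mathcal F^n(cQ)$ converge uniformly on compact sets as $c\to\infty$.

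Assumptions 4c and 7 are listed only for comparison with [1].

### 3.2. Two conventions and the decoupling of the levels

The analysis in [1] rewrites (4) as a recursion with time-independent Lipschitz mean fields; see its Eqs. (10), (12), (13), Appendix A and Lemma 4. This rewriting adopts two conventions.

- **(C1)** Every entry is selected at every iteration.
- **(C2)** The maps $\mathcal F^n$ do not depend on $n$.

We need only the following consequences of them:

$$\sum_n\eta_n(i)=\infty\quad\text{a.s., for every entry } i, \tag{E}$$

$$\|\pi^{n+1}-\pi^n\|\to0\quad\text{a.s.} \tag{V}$$

The proof rests on three lemmas, in which Assumptions 1–3 and 4b are in force. They are proved in Appendix A.

**Lemma 1 (Boundedness).** *There is a constant $B$ that bounds $\|Q^n\|$, $\|Y_n\|$ and $\|\mathcal T_nQ^n\|$ for all $n$, on every sample path.*

**Lemma 2 (The policies settle).** *Under Assumption 5 and (V), a.s. $\pi^n$ converges to a deterministic policy that is greedy for $Q^n$ for all large $n$.*

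**Lemma 3 (The tables follow).** *Under (E), the following holds on almost every sample path. If the policy of the other level converges to some $\pi$, then $Q^n$ converges to the fixed point of $\mathcal T_\pi$.*

Let us check that the conventions imply (E) and (V). Condition (E) follows from (C1) and Assumption 4a. For (V), Eq. (4) and Lemma 1 give $\|Q^{n+1}-Q^n\|\le2B\|\eta_n\|$, and hence

$$
\|\pi^{n+1}-\pi^n\|\le 2BL_n\|\eta_n\|+\sup_{\|Q\|\le B}\|\mathcal F^{n+1}(Q)-\mathcal F^n(Q)\|. \tag{5}
$$

Under (C2) the second term vanishes and $L_n$ can be taken constant. Since $\|\eta_n\|\to0$, (V) follows.

### 3.3. Theoretical guarantees

**Theorem 1 (Convergence and stability).** *Let Assumptions 1–3 and 4b hold.*

*a) If Assumption 5, (E) and (V) hold at both levels, then a.s.*

$$\lim_{n\to\infty}(Q^{{\rm h},n},Q^{{\rm l},n})=(Q^{{\rm h},*},Q^{{\rm l},*})$$

*for a solution $(Q^{{\rm h},*},Q^{{\rm l},*})$ of (3).*

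*b) With no further hypothesis, $\sup_n(\|Q^{{\rm h},n}\|+\|Q^{{\rm l},n}\|)$ is bounded by a deterministic constant.*

*In particular, both conclusions hold under Assumptions 1–7 with the conventions (C1) and (C2) of [1].*

**Proof.** See Appendix A. □

The theorem applies well beyond (C1) and (C2).

- *Single trajectories.* Suppose that the $m$-th update of each entry uses $\alpha(m)$ or $\beta(m)$. Then (E) follows from Assumptions 4a and 6, and the proof is unchanged.
- *Boltzmann policies.* With inverse temperature $\kappa_n$, the right side of (5) is at most $2B\kappa_n\|\eta_n\|+B|\kappa_{n+1}-\kappa_n|$. Thus (V) holds, for instance, when $\kappa_n=c\log(n+2)$ and the steps decay polynomially in $n$.
- *Convergent policies.* If "greedy in the limit" is understood to include the existence of $\lim_n\pi^n$, then (V) is automatic.

Condition (V) is also necessary for convergence to tables without ties. In that case $g_n$ is eventually constant, and Assumption 5 gives (V).

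Removing Assumption 7 matters, because read literally it forces each $\mathcal F^n$ to be constant. Its limit $G$ is continuous and satisfies $G(cQ)=G(Q)$ for all $c>0$, so $G\equiv G(0)$. Uniform convergence then gives $\mathcal F^n(Q)=\mathcal F^n(c\cdot Q/c)\to G(0)$.

The limit in Theorem 1 is allowed to depend on the sample path. It does not do so if (3) has only one solution. Nor does it under Assumption 7, since the policies are then nonrandom and their limits determine the limiting tables.

## 4. Game-theoretic interpretation

A solution of (3) is the pair of Q-functions of a Nash equilibrium between the two levels, as observed in [1]. Our proof produces an equilibrium in deterministic policies. Assumption 5 is therefore a real restriction on the run: together with (E) and (V), it can hold only if such an equilibrium exists.

A game can have several equilibria, and this happens here.

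**Proposition 1 (Several solutions).** *There is a model with two distinct solutions of (3), each of which is the limit of a run satisfying Assumptions 1–7, (C1) and (C2).*

Thus "a solution" in Theorem 1 cannot be strengthened to "the unique solution".

The example also shows why we avoid the slow ODE, for which [1, Lemma 2] asserts a globally attracting equilibrium. The contraction behind that assertion holds for a frozen low-level policy. It can fail once the low level responds to the high-level table. For suitable fixed Lipschitz policy maps, the slow ODE of our example has at least two equilibria (Appendix B.2).

## 5. Counterexamples without the conventions

The next two results, proved in Appendix B, show that Assumptions 1–7 alone do not imply convergence to a solution. The first concerns updates along one trajectory, with steps indexed by the global iteration count.

**Proposition 2 (Condition (E) cannot be omitted).** *There is a single-trajectory run satisfying Assumptions 1–7 and (V), for which (3) has exactly one solution and the tables a.s. do not converge to it.*

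The second concerns the synchronous recursion, where Assumption 6 holds because every entry is always selected.

**Proposition 3 (Condition (V) cannot be omitted).** *For any step-sizes in $(0,1)$ satisfying Assumption 4, there is a run satisfying Assumptions 1–7 and (C1) in which $Q^{{\rm h},n}$ has no limit.*

The construction makes Feudal Q-learning simulate fictitious play, which Shapley showed can cycle [14]. The cycle is the three-element negative feedback loop known from Jordan's matching pennies game [15] and from Glass and Pasternack [16]. Giving players different learning rates can remove such cycles [17]. Here it does not, because all three elements move on the slow timescale.

## 6. Conclusions and outlook

Feudal Q-learning is stable because its updates average discounted targets. It converges because slowly moving, asymptotically greedy policies settle, after which each level performs Q-learning in a convergent environment. Neither argument compares the speeds of the two levels.

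A natural next question is which conditions on the rewards and dynamics guarantee Assumption 5 for a given exploration schedule. Timescale separation may be useful for that purpose.

## Appendix A. Proof of Theorem 1

By Assumptions 2 and 4b, there is a constant $K$ with $\sum_n\sum_i\eta_n(i)^2\le K$ on every sample path.

*Proof of Lemma 1.* Let $R=\max\{T\bar r,\bar r^{\rm l}\}$ and $B_n=\max\{\|Q^n\|,R/(1-\rho)\}$. By (1) and (2), every possible target at iteration $n$ has modulus at most $R+\rho B_n\le B_n$, and so does its mean. For $\eta\ge0$ we have $|1-\eta|+\eta=\max\{1,2\eta-1\}\le1+\eta^2$. Hence (4) gives

$$|Q^{n+1}(i)|\le(1+\eta_n(i)^2)\,B_n .$$

Therefore $B_{n+1}\le B_n\exp(\sum_i\eta_n(i)^2)$, and $B_n\le B_0e^K=:B$. □

*Proof of Lemma 2.* A.s., for all large $n$ and all $x$,

$$\pi^n(g_n(x)|x)>\tfrac23\qquad\text{and}\qquad\|\pi^{n+1}-\pi^n\|<\tfrac13 .$$

Then $\pi^{n+1}(g_n(x)|x)>\frac13$. Every action other than $g_{n+1}(x)$ has probability below $\frac13$ under $\pi^{n+1}(\cdot|x)$, so $g_{n+1}(x)=g_n(x)$. Thus $g_n$ is eventually constant. By Assumption 5, $\pi^n$ converges to the corresponding deterministic policy. □

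*Proof of Lemma 3.* Put $\xi_n=Y_n-\mathcal T_nQ^n$. By Assumption 3 and Lemma 1, the partial sums of $\sum_n\eta_n(i)\xi_n(i)$ form a martingale with second moments at most $4B^2K$. An $L^2$-bounded martingale converges a.s., so

$$Z_n(i):=\sum_{m\ge n}\eta_m(i)\xi_m(i)\longrightarrow0\quad\text{a.s.}$$

Fix a path on which this and (E) hold for all $i$, and on which the other policy tends to some $\pi$. The rest of the argument is deterministic, so $\pi$ may depend on the path.

Let $Q^\infty$ be the fixed point of $\mathcal T_\pi$, and put $X_n=Q^n-Q^\infty+Z_n$. Since $Z_{n+1}(i)=Z_n(i)-\eta_n(i)\xi_n(i)$, Eq. (4) becomes

$$
X_{n+1}(i)=(1-\eta_n(i))X_n(i)+\eta_n(i)U_n(i),\qquad U_n:=\mathcal T_nQ^n-Q^\infty+Z_n. \tag{A.1}
$$

Let $D=\limsup_n\|Q^n-Q^\infty\|=\limsup_n\|X_n\|$, which is finite by Lemma 1. By contraction,

$$\|U_n\|\le\rho\|Q^n-Q^\infty\|+\|\mathcal T_nQ^\infty-\mathcal T_\pi Q^\infty\|+\|Z_n\| .$$

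The middle term tends to zero by continuity in the policy, so $\limsup_n\|U_n\|\le\rho D$.

Take any $c>\rho D$. For large $n$ we have $\|U_n\|\le c$ and $\eta_n(i)\le1$, and (A.1) yields

$$(|X_{n+1}(i)|-c)_+\le(1-\eta_n(i))\,(|X_n(i)|-c)_+ .$$

By (E), the left side tends to zero for each of the finitely many entries $i$. Hence $D\le c$. Letting $c\downarrow\rho D$ gives $D\le\rho D$, so $D=0$. □

*Proof of Theorem 1.* Part b) is Lemma 1, applied to each level.

For part a), Lemma 2 gives a.s. limits $\pi^{{\rm h},*}$ and $\pi^{{\rm l},*}$ of the policies. By Lemma 3, the tables converge to the fixed points $Q^{{\rm h},*}$ of $\mathcal T^{\rm h}_{\pi^{{\rm l},*}}$ and $Q^{{\rm l},*}$ of $\mathcal T^{\rm l}_{\pi^{{\rm h},*}}$. Each limiting policy is greedy for its table at all large $n$, and hence for the limiting table. It is therefore optimal in the MDP induced by the other policy, so the limit is a solution.

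The last assertion follows because (E) and (V) were derived from (C1) and (C2) in Section 3.2. □

## Appendix B. Proofs of Propositions 1–3

This appendix is not used in the proof of Theorem 1. Note that constant maps $\mathcal F^n$ are Lipschitz and satisfy Assumption 7.

### B.1. A model that simulates fictitious play

Let $T=1$, $\mathcal S=\Omega=\{-1,1\}^d$ and $\mathcal A=\mathcal S\times\Omega$, and omit the phase from the low-level state. The action $(b,c)$ moves the system to state $b$. For a $d\times d$ matrix $J$, set

$$r(s,(b,c))=\langle c,b\rangle,\qquad r^{\rm l}((s,\omega),(b,c))=\langle s,J\omega\rangle-\mathbb 1(c\ne\omega).$$

Consider tables of the form

$$
Q^{\rm h}(s,\omega)=\langle\omega,u\rangle+p,\qquad
Q^{\rm l}((s,\omega),(b,c))=r^{\rm l}((s,\omega),(b,c))+\gamma^{\rm l}\langle b,v\rangle+q, \tag{B.1}
$$

where $p,q\in\mathbb R$ and $u,v\in\mathbb R^d$ have no zero coordinate. The unique greedy goal is $\operatorname{sgn}u$ in every state, so the two versions of the dynamics in Section 2.2 agree. The unique greedy action at $(s,\omega)$ is $(\operatorname{sgn}v,\omega)$. Under the greedy policies, the targets are deterministic:

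$$
\begin{aligned}
Y^{\rm h}&=\langle\omega,\operatorname{sgn}v\rangle+\gamma^{\rm h}(\|u\|_1+p),\\
Y^{\rm l}&=r^{\rm l}((s,\omega),(b,c))+\gamma^{\rm l}\langle b,J\operatorname{sgn}u\rangle+\gamma^{\rm l}(\gamma^{\rm l}\|v\|_1+q).
\end{aligned}
$$

A synchronous greedy update therefore preserves the form (B.1), with

$$
\begin{aligned}
u^{n+1}&=(1-\beta(n))u^n+\beta(n)\operatorname{sgn}v^n,\\
v^{n+1}&=(1-\alpha(n))v^n+\alpha(n)J\operatorname{sgn}u^n.
\end{aligned} \tag{B.2}
$$

### B.2. Proof of Proposition 1

Take $d=1$, $J=1$, $p=\gamma^{\rm h}/(1-\gamma^{\rm h})$ and $q=(\gamma^{\rm l})^2/(1-\gamma^{\rm l})$. For both $u=v=1$ and $u=v=-1$, the targets equal the tables. Both pairs are therefore solutions.

Start at either pair, and let the policy maps be constant and equal to its greedy policies. With synchronous updates and any steps satisfying Assumption 4, the run is stationary and satisfies all the stated hypotheses. □

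To obtain two equilibria with one choice of policy maps, use at both levels

$$\mathcal F_\delta(Q)(a|x)\ \propto\ \big(Q(x,a)-\max_{a'}Q(x,a')+\delta\big)_+ .$$

This map is Lipschitz, since the weights are Lipschitz and their sum is at least $\delta$. It is exactly greedy when the best action leads by at least $\delta$. For $\delta=\gamma^{\rm l}$ this holds at both solutions, so both are zeros of the mean fields of [1]. Their distinct high-level tables are then equilibria of the slow ODE [1, Eq. (15)].

### B.3. Proof of Proposition 2

Take one state, one goal, $T=1$, $r=0$ and $\mathcal A=\{0,1\}$. Let the low-level rewards of actions $0$ and $1$ be $1$ and $0$, and let $\gamma^{\rm l}=\frac12$. The only solution is $Q^{{\rm h},*}=0$, $Q^{{\rm l},*}=(2,1)$.

Start from $Q^{{\rm h},0}=0$ and $Q^{{\rm l},0}=(2,0)$, with $\alpha(n)=1/(n+2)$ and $\beta(n)=\alpha(n)/\log(n+3)$. Let $\mathcal F^{{\rm l},n}$ be the constant map that plays action $1$ with probability $1/(n+2)$. Updating the entry of the action played gives

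$$Q^{{\rm l},n}(0)=2,\qquad 1-Q^{{\rm l},n}(1)=\prod_{m<n:\ a_m=1}(1-\alpha(m)).$$

Action $0$ is always the unique maximizer, so Assumption 5 holds. Assumption 6 follows from the second Borel–Cantelli lemma. The other assumptions and (V) are immediate. However,

$$\mathbb E\sum_m\alpha(m)\mathbb 1(a_m=1)=\sum_m(m+2)^{-2}<\infty .$$

The product therefore has a positive limit a.s., and $\lim_nQ^{{\rm l},n}(1)<1$. □

### B.4. Proof of Proposition 3

In Appendix B.1, take $d=3$ and $J(\omega_1,\omega_2,\omega_3)=(-\omega_3,\omega_1,\omega_2)$. Start with $p=q=0$ and all six coordinates of $(u,v)$ equal to some $\theta\in[-1,-\frac12]$. At any given time, each coordinate equals one of finitely many nonconstant affine functions of $\theta$. Choosing $\theta$ outside a countable set thus ensures that no coordinate is ever zero.

The greedy run is deterministic. Define $\mathcal F^n$ to be the constant map whose value is the greedy policy of this run at iteration $n$. These maps reproduce the run, and Assumptions 1–7 and (C1) hold. It remains to show that $u^n$ has no limit.

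*The coordinates take turns.* In (B.2), each coordinate stays in $[-1,1]$ and moves toward a value $\pm1$, which we call its *aim*. The aim is determined by the sign of the preceding coordinate in the cyclic order

$$v_1,\ u_1,\ v_2,\ u_2,\ v_3,\ u_3 .$$

Call a coordinate *active* if its sign differs from its aim. Initially only $v_1$ is active. Inactive coordinates keep their signs. By Assumption 4a, the active coordinate changes sign after finitely many steps. It then becomes inactive and reverses the aim of its successor, which becomes active. So the coordinates are active one at a time, in cyclic order, forever.

*Each turn of a coordinate $u_j$ starts with $|u_j|\ge\frac12$.* We use induction over the turns. Before its first turn, $u_j$ has only moved from $\theta$ toward $-1$, so the claim holds there.

Now consider the interval between two consecutive turns of $u_j$. All updates in this interval move $u_j$ toward the same aim, from an initial distance less than $1$. The interval contains a full turn of each of the other two coordinates of $u$. By induction, in each of these turns the distance of the active coordinate to its aim falls from at least $\frac32$ to less than $1$. Hence $\prod(1-\beta(n))<\frac23$ over each of the two turns. The same factors multiply the distance of $u_j$ to its aim, which therefore ends below $\frac49$. So the next turn of $u_j$ starts with $|u_j|>\frac59$.

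Successive turns of $u_1$ start with opposite signs. Thus $u_1^n\ge\frac12$ and $u_1^n\le-\frac12$ both occur infinitely often. Since

$$2u_1^n=Q^{{\rm h},n}(s,(1,1,1))-Q^{{\rm h},n}(s,(-1,1,1)),$$

the table $Q^{{\rm h},n}$ has no limit. □

Constant maps are used here only to satisfy Assumption 7 literally. The maps $\mathcal F_{\delta_n}$ produce the same run when $\delta_n\downarrow0$ fast enough. They are Lipschitz for each $n$ and tend to the greedy policy at every table without ties.
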